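# Multiple Testing on Many Tiers of Batches: Optimal Sensitivity and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai and Chan (2017) applied the Benjamini-Hochberg procedure (BH) twice to two-level datasets, and asked whether more levels would allow the discovery of signals at multiple scales. We study their mixture model as the number of tiers grows, with bounded branching, a polynomially growing number of signals, a vanishing signal proportion, and a fixed signal p-value density that decreases from infinity to zero. BH and repeated BH then have limiting sensitivity zero. We find the largest limiting sensitivity compatible with a false discovery proportion of at most α, and attain it without knowledge of the parameters. The procedure controls the false discovery rate (FDR) in finite samples whenever the true null p-values are independent of each other and of the rest. The limit is positive for arbitrarily weak signals if and only if an explicit series diverges. For self-similar clustering this means dimension at least 1/2. Otherwise normal signals have a critical mean, free of the number of hypotheses, above which a positive fraction can be discovered and below which even their presence is undetectable. A pruned procedure controls FDR, batch FDR and average FDR at all tiers together, and on the model has positive limiting sensitivity whenever this is possible. Positive sensitivity extends to fixed signal sets that satisfy a covering condition of dimension above 1/2.

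**Keywords** Cluster detection · FDR control · Hierarchical datasets · Multiple hypothesis testing · Phase transition · Sensitivity

**Mathematics Subject Classification (2020)** 62J15 · 62C12 · 60J80

## 1 Introduction

The procedure of Benjamini and Hochberg (1995) applies one threshold to all p-values. Cai and Chan (2017) argued that the threshold should be relaxed locally where signals cluster. They applied BH between and then within batches, and analyzed this on a mixture model with two tiers. The double application controls batch FDR and average FDR, but it has the same limiting sensitivity as BH and does not guarantee FDR control. They closed by asking for a study of three or more levels, in the hope of detecting signals of multiple scales in spatial data. We determine here how much can be gained from clustering at all scales, and how to gain it with FDR control.

Error control on hierarchies has been developed by Yekutieli (2008), Benjamini and Bogomolov (2014), Barber and Ramdas (2017) and Bogomolov et al. (2021). Less is known about the limits of power. Without structure, discovering a positive fraction of $s$ sparse normal signals among $n$ requires means of about $\sqrt{2\log(n/s)}$ (Arias-Castro and Chen 2017; Abraham et al. 2024). The optimality theory of Sun and Cai (2009) for clustered signals concerns a fixed signal proportion. For sparse structured signals, Arias-Castro et al. (2008), Singh et al. (2010) and Kou and Walther (2022) studied tests of the global null.

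A separate line of work is in probability. Harris and Keane (1997) found a square-summability condition for recognizing a biased coin tossed at renewal times, and Levin et al. (2001) found a phase transition in the bias. For identical binary tiers, our likelihood ratio obeys the hierarchical pinning recursion of Derrida et al. (1992). Giacomin et al. (2010a, b) proved that weak disorder shifts the critical point of that model exactly when its exponent is at least 1/2. Berger and Lacoin (2018) gave a series criterion for the renewal version. These pinning results concern the free energy under what is here the global null. We adapt their use of fractional moments and quadratic statistics, but do not use their theorems.

In Section 2 we extend the mixture model to $L$ tiers, propose a procedure with finite-sample FDR control, and show that its sensitivity is asymptotically optimal. In Section 3 we determine when this sensitivity is positive. It can be positive with only $\sqrt n$ signals of an arbitrarily small fixed mean. In Section 4 we add batch and average FDR control at all tiers, and in Section 5 we treat fixed signal sets. Section 6 is a short discussion. The proofs are in the appendices.

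## 2 Methodology

Call each hypothesis a tier-0 batch. For $l\ge1$, a tier-$l$ batch consists of $k_l$ batches of tier $l-1$, its children, where $2\le k_l\le K$. It contains $n_l=k_1\cdots k_l$ hypotheses. The dataset is one tier-$L$ batch, with p-values $p_1,\ldots,p_n$ and $n=n_L$. For a set $A$ of hypotheses, $M_l(A)$ is the number of tier-$l$ batches that meet $A$.

Let $S$ be the set of false null hypotheses and $N=\#S$. If a procedure makes $R$ rejections, $V$ of them false, its false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$ and its sensitivity is $(R-V)/N$. The level $\alpha\in(0,1)$ is fixed. Error control requires only the following.

**(I)** The true null p-values are mutually independent, are independent of the false null p-values, and satisfy $P(p_j\le x)\le x$.

### 2.1 The Mixture Model on L Tiers

The whole dataset is declared defective. The children of a defective tier-$l$ batch are defective independently with probability $\lambda_l$, and the children of a non-defective batch are non-defective. The defective tier-0 batches form $S$. Given these states, the p-values are independent, with density $f$ on $S$ and Uniform(0,1) elsewhere. The case $L=2$ is the model of Cai and Chan.

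We fix the sequences $(k_l)$, $(\lambda_l)$ and the density $f$, and let $L\to\infty$. Throughout we assume that for some $\nu>1$,
$$k_l\lambda_l\ge\nu\quad\text{and}\quad\lambda_l\le1-1/K\quad\text{for all }l,\tag{1}$$
$$f\text{ is continuous and strictly decreasing on }(0,1),\quad f(0+)=\infty,\quad f(1-)=0,\quad \textstyle\int f\log f<\infty.\tag{2}$$
Condition (2) holds for *normal signals of mean* $\mu>0$, that is, for one-sided p-values of $N(\mu,1)$ statistics.

Let $F_1$ be the distribution function of $f$, and let $\pi_l=\lambda_1\cdots\lambda_l$ and $s_l=n_l\pi_l$. The expected number of signals $s_L$ grows polynomially in $n$, and their expected proportion $\pi_L$ decays polynomially. Statements about sensitivity on this model are conditional on $N>0$.

The likelihood ratio of a tier-$l$ batch, defective against non-defective, is given by
$$Z_0=f(p),\qquad Z_l=\prod_{i=1}^{k_l}\big(1-\lambda_l+\lambda_lZ_{l-1}^{(i)}\big),\tag{3}$$
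the product being over its children. The posterior probability that $j\in S$ is
$$\Pi_j=\prod_{l=1}^L\frac{\lambda_lZ_{l-1}}{1-\lambda_l+\lambda_lZ_{l-1}},\tag{4}$$
where the $Z$'s are those of the batches containing $j$. If some p-values are hidden, (3) and (4) hold with $Z_0=1$ at the hidden positions.

### 2.2 The Multi-Tier Procedure

A *candidate* consists of three items:

- a working model, given by numbers $\hat\lambda_l\in(0,1]$, all but finitely many equal to 1/2, and a positive step density $\hat f$;
- a continuous piecewise linear threshold function $\tau:[0,1]\to[0,1]$;
- a number of folds $r\ge1$.

All parameters are rational, so the candidates can be enumerated once and for all. We use the first $L$ of them. Let $\beta=\alpha/n$ and $\alpha'=\alpha-\beta$.

**Multi-tier (MT) procedure**

1. Give the hypotheses i.i.d. Uniform(0,1) marks, independent of the data.
2. For each candidate:

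   (a) Let fold $i$ consist of the hypotheses with marks in $[(i-1)/r,i/r)$. For each $j$, hide $p_j$ and the p-values in its fold with larger marks. Let $\hat\rho_j$ be the resulting value of (4) under the working model.

   (b) With $\Lambda=\log(2rL/\beta)$, define
   $$y_j=\mathbf 1\{p_j\le\tau(\hat\rho_j)\},\qquad e_j=\frac{(r+1)^2}{r}\,\tau(\hat\rho_j)\,\mathbf 1\{p_j\ge1-1/r\},\qquad \bar V=\sum_je_j+r(r+1)^2\Lambda.$$

   (c) The candidate passes if $\bar V\le\alpha'\sum_jy_j$.
3. If no candidate passes, reject nothing. Otherwise take a passing candidate with the largest $\sum_jy_j$ and reject $\{j:y_j=1\}$.

Revealing one p-value changes only the likelihood ratios of the batches containing it, so a candidate costs $O(n(r+L))$ operations. The folds follow the cross-weighting of Ignatiadis and Huber (2021). The terms $e_j$ are a local form of the estimator of Storey (2002), and $\bar V$ is a supermartingale bound of the kind used by Katsevich and Ramdas (2020).

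**Theorem 1** *Under (I), for every $S$ and $L\ge1$, MT satisfies $P(\mathrm{FDP}>\alpha')\le\beta$. Hence $\mathrm{FDR}\le\alpha$.*

The mixture model is not assumed here, and any $L$ candidates chosen in advance may be used.

### 2.3 The Optimal Sensitivity

Let $Q$ be the law of the model given that a particular hypothesis $j$ is a false null. Under $Q$ every batch containing $j$ is defective, and the law of the data in such a batch does not depend on $L$. Hence (4) decreases as $L\to\infty$ to a limit $\Pi$, the posterior probability of a typical signal.

We show in Appendix A that either $\Pi=0$ a.s. or $\Pi>0$ a.s. In the first case let $\sigma(\alpha)=0$. In the second case let
$$\sigma(\alpha)=Q(\Pi\ge\gamma_\alpha)>0,\quad\text{where }\gamma_\alpha\text{ uniquely solves}\quad E_Q(\Pi^{-1}\mid\Pi\ge\gamma_\alpha)=\frac1{1-\alpha}.\tag{5}$$

By *repeated BH* we mean the extension suggested by Cai and Chan, which is TreeBH with Simes p-values (Bogomolov et al. 2021). Batch p-values are computed recursively by Simes' rule. Starting from level $\alpha$ at the top, BH is applied to the children of each selected batch, and the level passed down is multiplied by the fraction of children selected.

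**Theorem 2** *Consider the mixture model on $L$ tiers under (1) and (2). As $L\to\infty$:*

*(a) $\mathrm{sensitivity(MT)}\xrightarrow{p}\sigma(\alpha)$.*

*(b) For every sequence of procedures, even if randomized and dependent on $(\lambda_l)$ and $f$, and every $\epsilon>0$,*
$$P\{\mathrm{FDP}\le\alpha,\ \mathrm{sensitivity}>\sigma(\alpha)+\epsilon\}\to0.$$

*(c) The sensitivities of BH and of repeated BH tend to 0 in probability.*

Part (b) is stated for the FDP because a bound on its expectation alone can be exploited by rejecting everything with probability $\alpha$; see Nie and Wu (2023) on this distinction. MT satisfies both kinds of constraint.

## 3 When the Optimal Sensitivity Is Positive

Write $E_0$ and $E_1$ for expectation in a non-defective and in a defective batch. Let $D_l=E_1\log Z_l$, and let $H$ be the binary entropy in natural logarithms. Define
$$u_l=n_l\pi_l^2,\qquad U=\sum_{l\ge1}u_l,\qquad \mathcal H=\sum_{l\ge1}\frac{k_lH(\lambda_l)}{s_l}.$$
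By (1), $\mathcal H<\infty$.

**Theorem 3** *Assume (1) and (2).*

*(a) $\sigma(\alpha)>0$ if and only if $\sup_lD_l=\infty$. This condition does not involve $\alpha$, and it holds if $\int f\log f>\mathcal H$.*

*(b) If $U=\infty$, then $\sigma(\alpha)>0$ for every $f$. If $U<\infty$, then $\sigma(\alpha)=0$ whenever $\int f^2<1+2/U$.*

**Theorem 4** *Assume (1), with normal signals of mean $\mu$. There is a number $\mu_c\ge0$, not depending on $\alpha$, with the following properties.*

*(a) $\sigma(\alpha)>0$ if and only if $\mu>\mu_c$, and $\sigma(\alpha)\to1$ as $\mu\to\infty$.*

*(b) If $U=\infty$ then $\mu_c=0$. Otherwise $\log(1+2/U)\le\mu_c^2\le2\mathcal H$.*

*(c) If $\mu<\mu_c$, the total variation distance between the law of the data and the global null tends to 0.*

Thus the factor $\sqrt{\log n}$ that sparsity normally costs disappears. Any sensitivity below 1 is reached at a signal strength that does not depend on $n$. Moreover, except possibly at $\mu_c$, a positive fraction of the signals can be discovered as soon as their presence can be detected at all.

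*Example 1* Let $k_l=k$ and $\lambda_l=k^{d-1}$ with $0<d<1$. Then $s_L=n^d$, and we call $d$ the dimension of the signal set, normalized so that the dataset has dimension 1. Since $u_l=n_l^{2d-1}$, we have $\mu_c=0$ exactly when $d\ge1/2$.

For an image divided repeatedly into quarters, $k=4$. With $\lambda_l=0.5$ there are $\sqrt n$ signals on average, and MT finds a positive fraction of them for every $\mu>0$. With $\lambda_l=0.4$ there are about $n^{0.34}$ signals, and $0.86<\mu_c<3$. In both cases repeated BH has limiting sensitivity zero for every $\mu$.

## 4 Batch and Average FDR Control at All Tiers

For a rejection set $\mathcal R$, let $R_v$ and $V_v$ be the numbers of rejections and false rejections in batch $v$. Define
$$\mathrm{aveFDP}_l=\frac1{M_l(\mathcal R)\vee1}\sum_{v\text{ of tier }l:\ R_v>0}\frac{V_v}{R_v}.$$
Its expectation is the average FDR at tier $l$. It is at least the batch FDP, the proportion of batches with rejections that contain no signal. Also $\mathrm{aveFDP}_0=\mathrm{FDP}$.

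To control all of these we prune the rejections. A candidate now has $r=1$ and three more parameters: integers $h\ge0$ and $a\ge8K$, and a rational $b>1$. Let $a_l=ab^{l-h}$. We again use the first $L$ candidates of a fixed enumeration, skipping those with $h>L$.

**Pruned multi-tier (pMT) procedure**

Execute steps 1, 2(a) and 2(b) of MT, and continue as follows.

2. (c) Among unions $A$ of tier-$h$ batches, including the empty set, let $A^*$ maximize
   $$G(A)=\sum_{j\in A}(\alpha'y_j/2-e_j)-\sum_{l=h}^La_lM_l(A).$$
   Let $\mathcal R=\{j\in A^*:y_j=1\}$. The candidate passes if
   $$\bar V\le\alpha'M_h(\mathcal R),\tag{6}$$
   $$16\Big(K\sum_{i>l}M_i(\mathcal R)+\Lambda\Big)\le\alpha'a_lM_l(\mathcal R)\quad\text{for }h\le l\le L.\tag{7}$$
3. Reject the largest $\mathcal R$ among the passing candidates, or nothing if none passes.

The set $A^*$ is found by dynamic programming, as in cost-complexity pruning of trees.

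**Theorem 5** *(a) Under (I), pMT satisfies $P(\max_l\mathrm{aveFDP}_l>\alpha')\le\beta$. Hence*
$$E\Big(\max_{0\le l\le L}\mathrm{aveFDP}_l\Big)\le\alpha.$$

*(b) On the mixture model under (1) and (2), if $\sigma(\alpha)>0$, then $P\{\mathrm{sensitivity(pMT)}\ge\sigma_0\}\to1$ for some $\sigma_0>0$.*

So the three error rates compared by Cai and Chan are controlled together, even at a tier chosen after seeing the data. By Theorem 2(b), the stronger guarantee does not shrink the set of models on which positive sensitivity is possible.

## 5 Fixed Signal Sets

The role of dimension 1/2 is not due to the randomness of $S$. Consider nonempty fixed sets $S=S_L$ such that
$$M_l(S)\le C_0Nn_l^{-d}\quad\text{for }0\le l\le L.\tag{8}$$
For dyadic batches on a spatial grid, shifting the batch boundaries changes $M_l(S)$ by at most a constant factor. The clusters therefore need not be aligned with the batches.

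**Theorem 6** *Let the p-values be independent, uniform off $S$, and with a density $f$ satisfying (2) on $S$.*

*(a) Let (8) hold with $1/2<d\le1$. Then $P\{\mathrm{sensitivity(MT)}\ge\sigma_0\}\to1$ for some $\sigma_0>0$ depending only on $K,C_0,d,f,\alpha$. The same holds for pMT if, in addition, every tier-$l$ batch contains at most $C_0n_l^d$ signals, for all $l$.*

*(b) Let $0<d<1/2$ and $k_l=k$. There are $C_0$ and $\mu>0$ such that the following holds for normal signals of mean $\mu$. For every sequence of procedures and every $\epsilon>0$, there are sets satisfying (8) along which $P\{\mathrm{FDP}\le\alpha,\ \mathrm{sensitivity}>\epsilon\}\to0$.*

## 6 Discussion

The pay-off that Cai and Chan anticipated from many levels is real, but on this model repeating BH does not deliver it. Repeated BH lowers its threshold at a positive fraction of the tiers. The posterior (4) can lose only a summable amount, because the evidence in a defective batch grows with its size.

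Our power results are limits without rates. The enumeration of candidates serves to prove adaptivity, and in practice one would use a short list of plausible candidates, for which Theorems 1 and 5(a) remain valid. We have not determined the best sensitivity under the simultaneous constraints of Section 4, and we have not treated dependent true null p-values.

## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $L$, and "w.h.p." means with probability tending to 1. Let $\xi_j=\mathbf 1\{j\in S\}$, and let $N^{(l)}$ be the number of defective tier-$l$ batches.

## A Preliminary Lemmas

**Lemma 1** *Assume (1).*

*(a) $EN^4\le Cs_L^4$, with $C$ depending only on $K$ and $\nu$.*

*(b) $P(N\ge s_L/2)\ge c$, and $\lim_{\epsilon\to0}\limsup_LP(0<N<\epsilon s_L)=0$.*

*(c) Fix $h$, and let $g_v$ be an integrable function of the states, marks and p-values in a tier-$h$ batch $v$. Given $N>0$, the sum of $g_v$ over the defective $v$ is $NE_1g/s_h+o_p(N)$.*

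*(d) For $1\le b<\nu$ there is $C$ such that, for each fixed $h$ and given $N>0$, $\sum_{l\ge h}b^{l-h}N^{(l)}\le CN/s_h$ w.h.p.*

*Proof* (a) The sequence $s_lN^{(l)}$, $l=L,\ldots,0$, is a martingale, and $N^{(l-1)}$ is conditionally Binomial$(k_lN^{(l)},\lambda_l)$. The increments have variances at most $Ks_ls_L$, so $EN^2\le Cs_L^2$. The same bound applies to any range of tiers. A Binomial$(m,\lambda)$ variable has fourth central moment at most $3m^2$, so the increments have $L^4$ norms at most $C(s_ls_L)^{1/2}$. These sum to at most $Cs_L$.

(b) The first claim is the Paley-Zygmund inequality. If $0<N^{(l)}\le A$, then $N^{(l-1)}=0$ with conditional probability at least $K^{-KA}$. Extinction occurs at most once, so among the top $t$ tiers there is an $l$ with $P(0<N^{(l)}\le A)\le K^{KA}/t$. Applying the first claim within each defective tier-$l$ batch gives
$$P(0<N<K^{-t}s_L/2)\le K^{KA}/t+(1-c)^A.$$
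Take $A$ large and then $t$ large.

(c) By the law of large numbers, the sum is $N^{(h)}E_1g+o_p(s_L)$, and $N=N^{(h)}s_h+o_p(s_L)$. Now use (b).

(d) Apply (c) to any finite number of terms. The remainder is controlled by (b) and Markov's inequality, since $EN^{(l)}=s_L/s_l$. ∎

Work now under $Q$. Hide $p_j$, and hide each other p-value independently with probability $\eta\in[0,1]$. Let $Y_i$ be the sum of $\log(1-\lambda_i+\lambda_iZ_{i-1})$ over those children of the tier-$i$ batch of $j$ that do not contain $j$. For fixed $\eta$ the $Y_i$ are independent. Put
$$X_l=\log\pi_l+Y_1+\cdots+Y_l,\qquad \Gamma_\eta=\sum_{l\ge0}\frac{1-\lambda_{l+1}}{\lambda_{l+1}}\,e^{-X_l}.\tag{9}$$
Term $l$ is the posterior probability that the smallest defective batch containing $j$ has tier $l+1$, divided by the posterior probability that $j\in S$. Hence the first $L$ terms sum to the posterior odds against $j\in S$. Revealing $p_j$ gives
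$$\Pi^{-1}=1+\Gamma_0/f(p_j),\quad\text{with }p_j\text{ independent of }\Gamma_0.\tag{10}$$

Fix a constant $B\ge4\log K$ with $(\nu-1)B>K\log K$.

**Lemma 2** *(a) If $\sup_lD_l<\infty$, then $\Pi=0$ a.s.*

*(b) If $D_h>B$ for some $h$, then $\Pi>0$ a.s., and $\Gamma_\eta\to\Gamma_0$ in distribution as $\eta\to0$.*

*Consequently $\sup_lD_l$ is either infinite or at most $B$.*

*Proof* (a) By symmetry, the $Q$-law of the likelihood ratio $Z_l$ of the batch containing $j$ is its $P_1$-law weighted by the number of signals in the batch divided by $s_l$. Also $E_1(\log Z_l)_+\le D_l+1$. By Lemma 1(a) and Cauchy-Schwarz,
$$Q(Z_l>A)\le CP_1(Z_l>A)^{1/2}\le C\{(D_l+1)/\log A\}^{1/2}.$$
By (1) and (4), $\Pi>0$ forces $Z_l\to\infty$. Letting $A\to\infty$ shows that this has probability zero.

(b) For $0<\theta<1$ let $\phi_l=E_1Z_l^{-\theta}=E_0Z_l^{1-\theta}\le1$, computed with hiding probability $\eta$. By (1), (3) and the subadditivity of $z^{1-\theta}$,
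$$\phi_l\le\{(1-\lambda_l)^{1-\theta}+\lambda_l^{1-\theta}\phi_{l-1}\}^{k_l}\le\exp\{\theta K\log K-\nu(1-\phi_{l-1})\}.$$
By the choice of $B$, for all small $\theta$ the inequality $\phi_{l-1}\le e^{-B\theta}$ implies $\phi_l\le e^{-B\theta}$.

At $\eta=0$ we have $(1-\phi_h)/\theta\to D_h$ as $\theta\to0$. Fix a small $\theta$ with $\phi_h<e^{-B\theta}$. Since $\phi_h$ is a polynomial in $\eta$, this persists for all small $\eta$. Now $E_Qe^{-\theta Y_i}=\phi_i^{(k_i-1)/k_i}\le\phi_i^{1/2}$, so for these $\eta$,
$$E_Qe^{-\theta X_l}\le K^{\theta l}e^{-B\theta(l-h)/2}\le K^{\theta(2h-l)},\qquad l\ge h.\tag{11}$$
Thus the series (9) converges, and its tails are small in probability uniformly in small $\eta$. Each partial sum involves finitely many p-values, and the probability that any of them is hidden tends to 0 with $\eta$. ∎

When $\Pi>0$, (2) and (10) show that $\Pi$ has a continuous distribution with support $[0,1]$. Moreover $E_Q\Pi^{-1}=\infty$, since $E_Qe^{-X_l}=1/\pi_l$ and $E_Q[1/f(p_j)]=1$. So $E_Q(\Pi^{-1}\mid\Pi\ge\gamma)$ decreases continuously and strictly from $\infty$ to 1. Hence (5) has a unique solution, and $\gamma_\alpha<1-\alpha$.

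## B Proof of Theorem 1

We show that for any candidate, any fixed set $A$ of true null hypotheses and any $x>0$,
$$P\Big\{\sum_{j\in A}(y_j-e_j)>r(r+1)^2x\Big\}\le re^{-x}.\tag{12}$$
Fix a fold. Condition on the marks, the false null p-values and the p-values outside the fold, and reveal the rest in order of their marks. Then $t=\tau(\hat\rho_j)$ is known before $p_j$ is revealed.

Let $\delta=(r+1)^{-2}$. The variable $\exp\{\delta(y_j-e_j)\}$ is nonincreasing in $p_j$, so for a true null its conditional mean is largest when $p_j$ is uniform. For $v,w\ge0$ we have $e^{v-w}\le e^v-(1-e^{-w})$. The conditional mean is therefore at most
$$1+t(e^\delta-1)-\frac{1-e^{-t/r}}r\le1+\frac t{r(r+2)}-\frac t{r(r+1)}\le1.$$
Hence the product of these variables over the members of $A$ in the fold has mean at most 1. Markov's inequality and a union bound over folds give (12).

Taking $A$ to be all true nulls and $x=\Lambda$ gives
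$$P\Big(\sum_{j\notin S}y_j>\bar V\Big)\le\frac\beta{2L}.\tag{13}$$
Outside the union of these events over the $L$ candidates, every passing candidate has $\mathrm{FDP}\le\alpha'$. ∎

## C Proof of Theorem 2

### C.1 Localization

For given $r$, let $\rho_j$ be defined like $\hat\rho_j$ but under the true model. Let $\rho_j^{(h)}$ be the same quantity computed as if the tier-$h$ batch of $j$ were the whole dataset. Let $\rho_j'=\rho_j^{(h)}$ if that batch is defective, and $\rho_j'=0$ otherwise.

Then $\rho_j'$ is the conditional mean of $\xi_j$ given the information used for $\rho_j$ together with the states of all tier-$h$ batches. Therefore $\sum_jE\rho_j'=s_L$ and
$$\sum_jE(\rho_j'-\rho_j)^2=\sum_jE\xi_j(\rho_j'-\rho_j)=s_L\big(E_Q\rho^{(h)}-E_Q\rho^{(L)}\big)\le\epsilon_hs_L,\tag{14}$$
where $\epsilon_h\to0$. Indeed, by (9), under $Q$ the sequence $\rho^{(h)}$ decreases to $1/(1+\Gamma_\eta)$, with $\eta$ uniform on $(0,1/r)$. Defining $\Pi_j^{(h)}$ and $\Pi_j'$ in the same way with nothing hidden, (14) also holds for $\Pi_j'-\Pi_j$.

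We use (14) through the following bound. Let $w$ be nonnegative, bounded and nondecreasing, with $w(0+)=0$. For $0<\delta\le\epsilon_0/2$ and any random $\tilde\rho_j\in[0,1]$, Markov's inequality gives
$$\sum_jE\big[w(|\tilde\rho_j-\rho_j'|)\,\mathbf 1\{\tilde\rho_j\vee\rho_j'>\epsilon_0\}\big]\le\frac{2w(\delta)}{\epsilon_0}s_L+\frac{w(1)}{\delta^2}\sum_jE(\tilde\rho_j-\rho_j')^2.\tag{15}$$
The same holds with $\Pi_j'$ in place of $\rho_j'$.

### C.2 Proof of (b)

Let $\mathcal R$ be the rejection set. Given the data, any auxiliary randomization and the tier-$h$ states, the $\xi_j$ in different tier-$h$ batches are independent. So $\sum_{j\in\mathcal R}(\xi_j-\Pi_j')$ has conditional mean 0 and variance at most $n_hR$. By (14) and Cauchy-Schwarz,
$$E\Big[\sum_{j\in\mathcal R}|\Pi_j'-\Pi_j|;\ R\le As_L\Big]\le(A\epsilon_h)^{1/2}s_L.$$
On the event $\mathrm{FDP}\le\alpha$ we have $R\le(R-V)/(1-\alpha)=O_p(s_L)$. Since $h$ is arbitrary, on this event and for any $\gamma>0$,
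$$R-V=\sum_{j\in\mathcal R}\Pi_j+o_p(s_L)\le\frac{\gamma(R-V)}{1-\alpha}+\sum_j(\Pi_j-\gamma)_++o_p(s_L).\tag{16}$$

By Lemma 1(c), $\sum_j(\Pi_j'-\gamma)_+=NE_Q(1-\gamma/\Pi^{(h)})_++o_p(N)$. Using (14) and (15) and letting $h\to\infty$,
$$\sum_j(\Pi_j-\gamma)_+=NE_Q(1-\gamma/\Pi)_++o_p(N).$$
Take $\gamma=\gamma_\alpha$ if $\Pi>0$, and any $\gamma\in(0,1-\alpha)$ otherwise. In both cases the expectation equals $\sigma(\alpha)\{1-\gamma/(1-\alpha)\}$, by (5) in the first case. So (16) gives $R-V\le\sigma(\alpha)N+o_p(N)$.

### C.3 Proof of (a)

The upper bound follows from (b) and Theorem 1. For the lower bound we may assume $\Pi>0$.

*Step 1: a good working model exists.* We use the chain rule for the Kullback-Leibler divergence KL, as in Barron (1987). Let $P$ and $\hat P$ be the true and working laws of the p-values. Comparing the joint laws of states and p-values gives
$$\mathrm{KL}(P\|\hat P)\le s_L\Big\{\mathrm{KL}(f\|\hat f)+\sum_{l\le L}\frac{k_l}{s_l}\,\mathrm{KL}\big(\mathrm{Ber}(\lambda_l)\,\|\,\mathrm{Ber}(\hat\lambda_l)\big)\Big\}.\tag{17}$$
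The expression in braces can be made arbitrarily small, uniformly in $L$. Indeed, histograms approximate $f$ in KL because $\int f\log f<\infty$, and the terms with $\hat\lambda_l=1/2$ are at most $K/s_l$.

The true and working predictive densities of $p_j$ are $1+\rho_j(f-1)$ and $1+\hat\rho_j(\hat f-1)$. Let $\kappa_j$ be the divergence between them. For each fold, apply the chain rule with that fold revealed last, in order of its marks. This gives $\sum_jE\kappa_j\le r\,\mathrm{KL}(P\|\hat P)$. By Pinsker's inequality,
$$|\hat\rho_j-\rho_j|\,\|\hat f-1\|_1\le(2\kappa_j)^{1/2}+\rho_j\|f-\hat f\|_1.$$
Now $\sum_jE\rho_j^2\le s_L$ and $\|f-1\|_1>0$. So for any $r$ and $\epsilon>0$ there is a working model with
$$\sum_jE(\hat\rho_j-\rho_j)^2\le\epsilon s_L\quad\text{for all }L.\tag{18}$$

*Step 2: the counts of a candidate.* Let $\tau$ be a threshold function that vanishes on some interval $[0,\epsilon_0]$. Consider the three sums
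$$\sum_j\xi_jy_j,\qquad\sum_j(1-\xi_j)y_j,\qquad\sum_je_j.\tag{19}$$
Given all states, marks and other p-values, $p_j$ has density $f$ or 1. So replacing $\hat\rho_j$ by $\rho_j'$ changes each sum, in expected absolute value, by at most the left side of (15) with $\tilde\rho_j=\hat\rho_j$. Here $w$ depends only on $\tau$, $r$ and $f$. By (14) and (18), this change is an arbitrarily small multiple of $s_L$ for large $h$ and a suitable working model.

After the replacement, Lemma 1(c) shows that the sums divided by $N$ converge to
$$E_QF_1(\tau(\rho^{(h)})),\qquad v_h=E_Q[(1/\rho^{(h)}-1)\tau(\rho^{(h)})],$$
and
$$(1+1/r)^2\big\{v_h+r[1-F_1(1-1/r)]\,E_Q\tau(\rho^{(h)})\big\},$$
respectively. The integrands are bounded and continuous in $\rho^{(h)}$. Let $h\to\infty$ and then $r\to\infty$, and put $\rho=1/(1+\Gamma_0)$. By Lemma 2(b) and $f(1-)=0$, the three limits tend to $t(\tau)$, $v(\tau)$ and $v(\tau)$, where
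$$t(\tau)=E_QF_1(\tau(\rho)),\qquad v(\tau)=E_Q[\Gamma_0\tau(\rho)].$$

*Step 3: the threshold function.* For $\gamma\in(\gamma_\alpha,1)$ let
$$\tau_\gamma(z)=f^{-1}\Big(\frac{\gamma(1-z)}{(1-\gamma)z}\Big).$$
This extends continuously to $[0,1]$, with $\tau_\gamma(0)=0$. By (10), $p_j\le\tau_\gamma(\rho)$ exactly when $\Pi\ge\gamma$. Hence
$$t(\tau_\gamma)=Q(\Pi\ge\gamma),\qquad v(\tau_\gamma)=E_Q(\Pi^{-1}-1;\ \Pi\ge\gamma).$$
By (5), $v<\alpha(t+v)$ at $\tau_\gamma$, and $t+v\to\sigma(\alpha)/(1-\alpha)$ as $\gamma\downarrow\gamma_\alpha$.

Given $\epsilon>0$, take $\gamma$ close to $\gamma_\alpha$ and approximate $\tau_\gamma$ from below. Dominated convergence gives a rational threshold function $\tau$, vanishing near 0, with
$$v(\tau)<\alpha\{t(\tau)+v(\tau)\},\qquad t(\tau)+v(\tau)>\frac{\sigma(\alpha)-\epsilon}{1-\alpha}.$$

Choose $r$, and then $h$ and the working model, as in Step 2. Note that $\Lambda=O(L)=o_p(N)$. By Lemma 1(b), these choices can be made so that, for all large $L$ and with probability at least $1-\epsilon$, the candidate passes and makes at least $N(\sigma(\alpha)-\epsilon)/(1-\alpha)$ rejections. It is eventually among the first $L$ candidates. MT then makes at least as many rejections, and w.h.p. at least a fraction $1-\alpha$ of them are correct. This proves (a).

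### C.4 Proof of (c)

For BH, the Glivenko-Cantelli lemma gives $R/n\le N/n+\alpha R/n+o_p(1)$. So its threshold $\alpha R/n$ tends to 0, and so does its sensitivity.

For repeated BH, work under $Q$ and pick at each tier one sibling of the batch containing $j$. Independently over tiers, with probability at least $(1-\alpha)/K$, this sibling is non-defective and has Simes p-value above $\alpha$. It then cannot be selected. If this happens at $W_L$ tiers, rejection of $j$ requires $p_j\le\alpha(1-1/K)^{W_L}$. Since $W_L\to\infty$, we get $E(R-V)=s_LQ(j\text{ is rejected})=o(s_L)$. ∎

## D Proof of Theorem 3

The equivalence in (a) is Lemma 2. Bound each factor of (3) below by $\lambda_lZ_{l-1}$ for a defective child and by $1-\lambda_l$ otherwise. This gives $D_l\ge k_l\lambda_lD_{l-1}-k_lH(\lambda_l)$. Hence $D_l\ge s_l(D_0-\mathcal H)$, which completes (a).

### D.1 The Case $U<\infty$

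Let $\chi_l=E_0Z_l^2-1$ and $u_0=1$. By (3),
$$1+\chi_l=(1+\lambda_l^2\chi_{l-1})^{k_l}\le\exp(u_l\chi_{l-1}/u_{l-1}).$$
Since $1/(e^x-1)\ge1/x-1/2$ for $x>0$,
$$u_l/\chi_l\ge u_{l-1}/\chi_{l-1}-u_l/2\ge\cdots\ge1/\chi_0-U/2.$$
If $\chi_0<2/U$, then $D_l\le\log(1+\chi_l)\to0$, and so $\sigma(\alpha)=0$.

### D.2 The Case $U=\infty$

Suppose for a contradiction that $\sup_lD_l<\infty$. Let
$$\Delta_l=E_0\frac{(Z_l-1)^2}{Z_l+1}\in(0,2],\qquad z_l=\Delta_l/u_l.$$
We claim that there is $c>0$ such that, for all $h<l$,
$$z_l\ge cz_h^2\sum_{h<t\le l}u_t.\tag{20}$$

Granting this, let $l_0=0$, and let $l_{i+1}$ be the least $l$ with $\sum_{l_i<t\le l}u_t\ge2/(cz_{l_i})$. It exists because $U=\infty$. By (20), $z_{l_{i+1}}\ge2z_{l_i}$. By minimality and $u_l\le2/z_l$,
$$\sum_{l_i<t\le l_{i+1}}u_t\le\frac2{cz_{l_i}}+\frac2{z_{l_{i+1}}}.$$
The right side is summable in $i$, contradicting $U=\infty$.

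To prove (20), consider a tier-$l$ batch. In this argument $i$ and $j$ index its tier-$h$ batches, and $\xi_i$ indicates that $i$ is defective. Bars denote division by the value at tier $h$, for example $\bar n_t=n_t/n_h$. Put $\bar U=\sum_{h<t\le l}\bar u_t$ and $\delta=\Delta_h^{1/2}$.

The statistic $g=(Z_h-1)/(Z_h+1)$ satisfies $E_1g-E_0g=E_1g^2+E_0g^2=\Delta_h$. Hence
$$\psi_i:=(g_i-E_0g)/\delta=\delta\xi_i+\varepsilon_i,$$
where, given the tier-$h$ states, the $\varepsilon_i$ are independent with mean 0 and variance at most 1.

Let $w_{ii}=0$. For $i\ne j$ let $w_{ij}=\bar\pi_t$, where $t=t(i,j)$ is the tier of the smallest batch containing both. Then $E_1\xi_i\xi_j=\bar\pi_lw_{ij}$ for $i\ne j$, and $W=\sum_jw_{ij}^2$ lies in $[\bar U/2,\bar U]$. The statistic $\Psi=\sum_{i,j}w_{ij}\psi_i\psi_j$ satisfies
$$E_0\Psi=0,\qquad E_0\Psi^2\le2\bar n_lW,\qquad E_1\Psi=\delta^2\bar s_lW.$$
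To bound $E_1\Psi^2$, we split $\Psi$ into three parts.

(i) The part $\sum w_{ij}\varepsilon_i\varepsilon_j$ has second moment at most $2\bar n_lW$.

(ii) Let $N_v$ count the defective tier-$h$ batches in $v$. Then
$$\sum w_{ij}\xi_i\xi_j\le\sum_t\bar\pi_t\sum_{v\text{ of tier }t}N_v^2.$$
By Lemma 1(a), applied below and above tier $t$, the inner sum has $L^2$ norm at most $C(\bar s_l/\bar s_t)\bar s_t^2$. So the part $\delta^2\sum w_{ij}\xi_i\xi_j$ has second moment at most $C\delta^4\bar s_l^2\bar U^2$.

(iii) Fix $i$, and let $N_t'$ count the defective $j$ with $t(i,j)=t$. For $t'\le t$, the product $N_t'N_{t'}'$ vanishes unless the tier-$t'$ batch of $i$ is defective. By Lemma 1(a), $E_1N_t'N_{t'}'\le C(\bar\pi_l/\bar\pi_{t'})\bar s_t\bar s_{t'}$. Summing over $t'$ and $t$, and using $\bar s_t=(\bar n_t\bar u_t)^{1/2}$,
$$E_1\Big(\sum_jw_{ij}\xi_j\Big)^2\le C\bar\pi_l\sum_t\bar u_t\bar s_t\le C\bar\pi_l\bar U(\bar n_l\bar U)^{1/2}.$$
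So the part $2\delta\sum w_{ij}\varepsilon_i\xi_j$ has second moment at most
$$C\delta^2\bar s_l\bar U(\bar n_l\bar U)^{1/2}\le C(\delta^4\bar s_l^2\bar U^2+\bar n_l\bar U).$$

Let $T=\Psi/(\bar n_lW)^{1/2}$ and $x=\delta^4\bar u_lW$. We have shown that
$$E_0T=0,\qquad E_0T^2\le2,\qquad E_1T=\sqrt x,\qquad E_1T^2\le C(1+x),$$
with $C$ free of $h$ and $l$.

If $x\ge8$, the event $T>\sqrt x/2$ has $P_1$-probability at least $c$ by the Paley-Zygmund inequality, and $P_0$-probability at most $8/x$. Then $D_l\ge c\log(x/8)-\log2$. So $x$ is bounded uniformly in $h$ and $l$.

By Cauchy-Schwarz, $(E_1T-E_0T)^2\le\Delta_l(E_1T^2+E_0T^2)$. Therefore $\Delta_l\ge cx\ge c\Delta_h^2\bar u_l\bar U/2$, which gives (20). ∎

## E Proof of Theorem 4

Regard $Z_l=Z_l^\mu$ as a function of the normal statistics, which are standard normal under $P_0$. The Ornstein-Uhlenbeck semigroup $\mathcal T_t$ maps $Z_l^\mu$ to $Z_l^{\mu e^{-t}}$. So $D_l=E_0Z_l\log Z_l$ is nondecreasing in $\mu$ by Jensen's inequality. It is lower semicontinuous by Fatou's lemma.

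By Lemma 2, the set of $\mu$ with $\sigma(\alpha)>0$ is $\bigcup_l\{\mu:D_l>B\}$, which is therefore an open ray $(\mu_c,\infty)$. Part (b) follows from Theorem 3, since $\int f\log f=\mu^2/2$ and $\int f^2=e^{\mu^2}$.

For a fixed small $\theta$, we have $\phi_0=e^{-\theta(1-\theta)\mu^2/2}\to0$ as $\mu\to\infty$. So for large $\mu$, (11) holds with $h=0$ and $\eta=0$, and
$$E_Q(\Pi^{-1}-1)^\theta=\phi_0E_Q\Gamma_0^\theta\to0.$$
Hence $\sigma(\alpha)\ge Q(\Pi\ge1-\alpha)\to1$, which completes (a).

For (c) we use the noise sensitivity argument of Benjamini et al. (1999), in the Gaussian form of Keller et al. (2014). Here $\mu_c>0$, so $U<\infty$ and $u_L\to0$. Write $\mu=e^{-2t}\mu_c$, $Z=Z_L^{\mu_c}$ and $g=Z\wedge A$ with $A>1$. At $\mu_c$ we have $D_L\le B$, so
$$E_0(Z-g)\le P_1(Z>A)\le(B+1)/\log A.\tag{21}$$

Let $g_j=\partial_j\mathcal T_tg=e^{-t}\mathcal T_t\partial_jg$, and take norms under $P_0$. Since $\partial_jZ=\mu_cZ\Pi_j$, we have $\|g_j\|_1\le\mu_c\pi_L$. The Hermite expansion of $g$ gives $\sum_j\|g_j\|_2^2\le A^2/t$.

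Nelson's (1973) inequality states that $\|\mathcal T_tv\|_2\le\|v\|_q$ for $q=1+e^{-2t}$. Let $\vartheta=2/q-1\in(0,1)$. The Gaussian Poincaré inequality, Nelson's inequality and Hölder's inequality give
$$\mathrm{Var}_0(\mathcal T_{2t}g)\le\sum_j\|\mathcal T_tg_j\|_2^2\le\sum_j\|g_j\|_1^{2\vartheta}\|g_j\|_2^{2-2\vartheta}\le(\mu_c^2u_L)^\vartheta(A^2/t)^{1-\vartheta}\to0.$$
Together with (21), this yields $\limsup_LE_0|Z_L^\mu-1|\le2(B+1)/\log A$. Let $A\to\infty$. ∎

## F Proofs of Theorems 5 and 6

### F.1 Proof of Theorem 5(a)

Fix a candidate. For a nonempty union $A$ of tier-$h$ batches, let $\ell(A)=K\sum_{i>h}M_i(A)$. In the model with all $\lambda_l=1/2$, the probability that the defective batches of tiers $h,\ldots,L$ are exactly those meeting $A$ is at least $e^{-\ell(A)}$. Hence $\sum_Ae^{-\ell(A)}\le1$.

We take a weighted union bound in (12), in the spirit of Blanchard and Fleuret (2007). With probability at least $1-\beta/(2L)$,
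$$\sum_{j\in A\setminus S}(y_j-e_j)\le4\{\ell(A)+\Lambda\}\quad\text{for all such }A.\tag{22}$$
By (13), with probability at least $1-\beta$ both (22) and $\sum_{j\notin S}y_j\le\bar V$ hold for all candidates. Consider a passing candidate on this event.

For $l<h$, (6) gives $\mathrm{aveFDP}_l\le\bar V/M_h(\mathcal R)\le\alpha'$.

For $l\ge h$, call a tier-$l$ batch bad if $V_v>\alpha'R_v/2$. Suppose there are $m>0$ bad batches, and let $A$ be the part of $A^*$ inside them, so that $M_l(A)=m$. Since $G(A^*)\ge G(A^*\setminus A)$,
$$\sum_{i=h}^la_iM_i(A)\le\sum_{j\in A}(\alpha'y_j/2-e_j)\le\sum_{j\in A\setminus S}(y_j-e_j)\le4K\sum_{i>h}M_i(A)+4\Lambda.$$
Now $a_i\ge8K$, and $M_i(A)\le M_i(\mathcal R)$ for $i>l$. Therefore
$$a_lm/2\le4\Big(K\sum_{i>l}M_i(\mathcal R)+\Lambda\Big).$$
By (7), $m\le\alpha'M_l(\mathcal R)/2$. Hence $\mathrm{aveFDP}_l\le\alpha'/2+m/M_l(\mathcal R)\le\alpha'$, and this also holds when $m=0$. ∎

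### F.2 A Sufficient Condition for Positive Sensitivity

Let $\hat Z$ denote the likelihood ratio (3) under a working model.

**Lemma 3** *Let $S$ be fixed or random, with $N\ge e^{cL}$ w.h.p. Given $S$, let the p-values be independent, uniform off $S$, and with a density $f$ satisfying (2) on $S$. Suppose that for some working model and some $\kappa>0$,*
$$\log\hat Z_L\ge\kappa N\quad\text{w.h.p.}\tag{23}$$
*Then the sensitivity of MT is w.h.p. at least a positive constant.*

*The same holds for pMT under the following further condition. There are a sequence $s_l\uparrow\infty$ with $s_0=1$ and $s_l\le Ks_{l-1}$, a rational $b\in(1,K]$ and a constant $C_2\ge1$ such that, for each fixed $h$, w.h.p.*
$$\sum_{l\ge h}b^{l-h}M_l(S)\le\frac{C_2N}{s_h},\qquad\sum_{v\text{ of tier }h}\{\#(S\cap v)\}^2\le C_2Ns_h.\tag{24}$$

*Proof* Take $r=1$ and let $\psi=\hat f-1$, which is bounded and not identically zero. Factorizing $\hat Z_L$ in order of the marks gives
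$$\log\hat Z_L=\sum_j\log\{1+\hat\rho_j\psi(p_j)\}.$$
There is $c_1>0$ with $\int(1+\rho\psi)^{1/2}\le e^{-c_1\rho^2}$ for $0\le\rho\le1$. So $\prod_{j\notin S}\{1+\hat\rho_j\psi(p_j)\}^{1/2}e^{c_1\hat\rho_j^2}$ has mean at most 1 given $S$, and is w.h.p. at most $e^{\kappa N/4}$. With (23), w.h.p.
$$\kappa N/2+2c_1\sum_{j\notin S}\hat\rho_j^2\le\|\psi\|_\infty\sum_{j\in S}\hat\rho_j\le\|\psi\|_\infty N.$$
Hence there are a rational $\epsilon_0\in(0,1)$ and a constant $C_1$ such that, w.h.p., at least $\epsilon_0N$ signals have $\hat\rho_j\ge\epsilon_0$ and at most $C_1N$ hypotheses have $\hat\rho_j>\epsilon_0/2$.

For a small rational $x>0$, let $\tau$ be 0 on $[0,\epsilon_0/2]$, equal to $x$ on $[\epsilon_0,1]$, and linear in between. Put $q=F_1(x)$, and note that $x/q\to0$ as $x\to0$. Given $S$, the sum $\sum_{j\in S}\{y_j-F_1(\tau(\hat\rho_j))\}$ is a martingale sum with variance at most $N$. Using this and (13), when $x$ is small we have w.h.p.
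$$\sum_{j\in S}y_j\ge\epsilon_0qN/2,\qquad\sum_{j\notin S}y_j\le\bar V\le5C_1xN,\qquad\sum_jy_j\le2qN.\tag{25}$$
So for small $x$ this candidate passes in MT. By Theorem 1, the sensitivity of MT is w.h.p. at least $(1-\alpha)\epsilon_0q/2$.

For pMT we choose $a$ large, then $x$ small, and then the least $h$ with
$$s_h\ge32C_2a/(\alpha\epsilon_0q).$$
In the rest of the proof, $c$ and $C$ do not depend on $a$ or $x$, and all statements hold w.h.p. Note that $s_h\le Ca/q$.

Let $A_0$ be the union of the tier-$h$ batches meeting $S$. By (24), (25) and $\alpha'\ge\alpha/2$,
$$G(A^*)\ge G(A_0)\ge\alpha\epsilon_0qN/8-5C_1xN-\alpha\epsilon_0qN/32\ge\alpha\epsilon_0qN/16.$$
Hence $\#\mathcal R\ge\epsilon_0qN/8$, and by (25) $\#(\mathcal R\cap S)\ge cqN$.

Let $m_v=\#\{j\in S\cap v:p_j\le x\}$. By (24) and Chebyshev's inequality, the sum of $m_v^2$ over tier $h$ is at most $2qN+q^2C_2Ns_h\le CaqN$. By Cauchy-Schwarz,
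$$M_h(\mathcal R)\ge\frac{\{\#(\mathcal R\cap S)\}^2}{\sum_vm_v^2}\ge\frac{cqN}a.\tag{26}$$
So (6) holds once $x$ is small enough for the given $a$.

It remains to check (7). Write $M_i=M_i(\mathcal R)$. Since $G(A^*)\ge0$, (25) gives $a_iM_i\le qN$. By (26), $M_i\le CM_hb^{h-i}$ for $i\ge h$. Also $M_h\le K^{l-h}M_l$, and $M_i\le M_l$ for $i>l$. Therefore
$$\sum_{i>l}M_i\le M_l\sum_{t\ge1}\min(1,CK^{l-h}b^{-t})\le C(1+l-h)M_l.$$
For large $a$, the first term on the left of (7) is thus at most half of the right side, for every $l$. Finally,
$$b^{l-h}M_l\ge b^{l-h}\max(1,K^{h-l}M_h)\ge M_h^{\log b/\log K}.$$
This grows exponentially in $L$, whereas $\Lambda=O(L)$. So (7) holds, and the candidate passes with at least $\epsilon_0qN/8$ rejections. Theorem 5(a) completes the proof. ∎

### F.3 Proof of Theorem 5(b)

Lemma 1 gives the growth of $N$ and condition (24), for any rational $b\in(1,\nu)$. It remains to verify (23).

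Fix $h$. By (17) with $L=h$, there is a working model with $\hat\lambda_l=1/2$ for $l>h$ and $E_1\log\hat Z_h\ge D_h-1$. Keeping only the true configuration of tiers $h,\ldots,L$ in $\hat Z_L$ gives
$$\log\hat Z_L\ge\sum_{v\text{ defective, tier }h}\log\hat Z_h(v)-K\sum_{l>h}N^{(l)}.$$
By Lemma 1(c) and (d), this is w.h.p. at least $(D_h-C)N/s_h$, with $C$ free of $h$. Since $\sup_hD_h=\infty$, (23) holds for a suitable $h$. ∎

### F.4 Proof of Theorem 6

(a) By (8) at $l=0$ and $l=L$, we have $C_0\ge1$ and $N\ge n^d/C_0$. Let $\psi$ be $1$ on $(0,1/2]$ and $-1$ on $(1/2,1)$, and let $\delta=\int\psi f>0$.

Fix $h$, put $\epsilon_1=\delta n_h^{d-1}/(2C_0)\le1/2$, and take a rational $\epsilon\in[\epsilon_1/2,\epsilon_1]$. Use the working model with $\hat f=1+\epsilon\psi$, with $\hat\lambda_l=1$ for $l\le h$, and with $\hat\lambda_l=1/2$ for $l>h$.

Let $A$ be the union of the tier-$h$ batches meeting $S$, so that $\#A\le C_0Nn_h^{1-d}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
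$$\log\hat Z_L\ge\epsilon\sum_{j\in A}\psi(p_j)-\epsilon^2\#A-K\sum_{l>h}M_l(S)\ge N\Big\{\frac{\delta^2n_h^{d-1}}{8C_0}-Cn_h^{-d}+o_p(1)\Big\},$$
with $C$ free of $h$. As $d-1>-d$, (23) holds for large $h$. Under the additional hypothesis, (24) holds with $s_l=n_l^d$ and $1<b<2^d$. Lemma 3 now gives both claims, with constants that depend only on $K,C_0,d,f,\alpha$.

(b) Take the model of Example 1, enlarging $K$ if necessary so that (1) holds, and let $0<\mu<\mu_c$. The maximal inequality for the martingale $s_lN^{(l)}$ gives
$$P\big(\max_ls_lN^{(l)}>As_L\big)\le1/A.$$
Also $M_l(S)\le N^{(l)}$ and $P(N\ge s_L/2)\ge c$. So for large $C_0$, the random set $S$ is nonempty and satisfies (8) with probability bounded away from zero.

By Theorem 2(b), the probability of $\{\mathrm{FDP}\le\alpha,\ \mathrm{sensitivity}>\epsilon\}$, averaged over these sets, tends to 0. For each $L$, choose a set at which it is no larger than the average. ∎
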